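# Winsorized model averaging: an oracle inequality without remainder for nested models with symmetric heteroscedastic errors

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Weights for nested least squares models are computed from winsorized data.
- For symmetric errors and suitable designs, the risk is within a factor $1+C\eta$ of the oracle risk, where $\eta$ depends only on the design.
- If the largest model is also correct, the estimator dominates least squares and secures a share $1-C\eta$ of the oracle's gain.
- No weight rule can guarantee a positive share once skewed errors are allowed.

**Abstract.** We study finite-sample model averaging of nested linear models. The errors are symmetric, with finite but otherwise arbitrary unknown variances. We choose weights by a Mallows-type criterion computed from winsorized data. Suppose that a design index $\eta$ is small, which requires regressors to enter in large groups and no small set of observations to have high joint leverage. Then the excess risk over the best fixed weights is at most $C\eta$ times their risk. If the largest model is correct, it is also at most $C\eta$ times their improvement on least squares, so the estimator dominates least squares under every pattern of heteroscedasticity. Neither bound has an additive remainder. On designs with $\eta\to0$, three established heteroscedasticity-robust methods can have more than twice the risk of least squares.

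*JEL classification:* C2, C13

*Keywords:* Dominance; Heteroscedasticity; Model averaging; Oracle inequality

## 1. Introduction

Following the Mallows model averaging of Hansen (2007) and Wan et al. (2010), several methods have been designed for heteroscedastic errors. They include Jackknife model averaging (JMA; Hansen and Racine, 2012), Heteroskedasticity-Robust Cp (HRCp; Liu and Okui, 2013), and model averaging with averaging covariance matrix (MAACM; Zhao et al., 2016). These methods are asymptotically optimal when the variances are bounded above and below, higher moments exist, and the oracle risk diverges fast enough. Zhao et al. (2016) argue that the way in which the unknown covariance matrix enters the criterion matters in finite samples, and they support this by simulation. We ask whether it can enter in a way that provably delivers the benefit of averaging, whatever the heteroscedasticity.

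Existing finite-sample theory does not answer this question. The oracle inequalities of Dalalyan and Salmon (2012), Bellec (2018), Peng et al. (2025) and Peng (2025) have additive remainders. The oracle's gain over least squares tends to zero as the coefficients grow, so such bounds leave open whether averaging does harm.

Dominance over least squares is known for Mallows averaging with homoscedastic errors, asymptotically (Hansen, 2014) and under normality (Zhang et al., 2016). For unequal variances, Bock (1975) takes the covariance matrix as known and needs its trace to exceed twice its largest eigenvalue. Berger and Bock (1976) need an independent chi-squared estimate of every variance. Cheng et al. (2019) prove asymptotic dominance under a trace condition. Fathi et al. (2022) treat non-normal errors, with shrinkage constants that depend on the error distribution.

This article proposes winsorized model averaging (WMA). Let $R^*$ be the risk of the best fixed weights and $R_{LS}$ the risk of least squares in the largest model. For nested models, symmetric errors, a correct largest model and a small design index $\eta$, we prove that

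$$\text{risk of WMA}-R^*\le C\eta\,\min\{R^*,\;R_{LS}-R^*\},$$

where $C$ is an absolute constant. The first term in the minimum gives a finite-sample form of asymptotic optimality, and that bound also holds when every model is misspecified. The second gives dominance, together with nearly all of the oracle's gain. We need no bound on variance ratios, no trace condition and no moment beyond the second. To our knowledge, no earlier method has such a guarantee under unknown heteroscedasticity.

Two ingredients of the method are borrowed. Winsorized pseudo-observations come from robust regression (Huber, 1981); we use them only to choose the weights. Grouping of regressors is used by Cavalier and Tsybakov (2001) and Hansen (2014).

Section 2 defines the estimator and states its optimality. Section 3 compares it with JMA, HRCp and MAACM and examines the need for the conditions. The Appendix contains the proofs.

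## 2. Model averaging estimation and its finite-sample optimality

Consider the model

$$y=\mu+\epsilon\in\mathbb R^n,\qquad \Omega=\operatorname{Var}(\epsilon)=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2),\tag{1}$$

where all expectations are conditional on the regressors. There are $J+1\ge2$ strictly nested candidate models, with projection matrices $P_0,\dots,P_J=P$. The largest has column space $V$ of dimension $p$.

For $w$ in the unit simplex $\mathcal W$, let $P(w)=\sum_{j=0}^Jw_jP_j$ and $\hat\mu(w)=P(w)y$. Define

$$L(w)=\|\hat\mu(w)-\mu\|^2,\quad R(w)=EL(w),\quad R^*=\min_{w\in\mathcal W}R(w),\quad R_{LS}=E\|Py-\mu\|^2.$$

Let $r=(I-P)y$, and fix an integer $1\le N\le n/2$. The winsorized residuals and data are

$$c_i=\operatorname{sign}(r_i)\min\{|r_i|,\ \|r\|/\sqrt N\},\qquad y^*=Py+c.$$

With $\hat\Omega=\operatorname{diag}(r_i^2)$ and $\hat\Omega^*=\operatorname{diag}(c_i^2)$, our criterion is

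$$\hat C(w)=\|P(w)y^*-y^*\|^2+2\operatorname{tr}\{P(w)\hat\Omega\}+\operatorname{tr}\big[\{P-P(w)\}^2(\hat\Omega-\hat\Omega^*)\big].\tag{2}$$

The last term restores the variance removed by winsorizing. The WMA estimator is $\hat\mu(\hat w)$, where $\hat w$ minimizes (2) over $\mathcal W$. Thus it averages the original least squares fits. If no residual is winsorized, (2) is the HRCp criterion without its degrees-of-freedom correction.

The weights have a closed form. Put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$, and let $q_{ij}$ be the $i$th diagonal element of $Q_j$. Write $\|v\|_j^2=\sum_iq_{ij}v_i^2$ and $t_j=w_0+\dots+w_{j-1}$. Then $P(w)=P-\sum_{j=1}^Jt_jQ_j$, with $0\le t_1\le\dots\le t_J\le1$. Up to a constant, (2) equals

$$\sum_{j=1}^J(t_j^2\hat D_j-2t_j\hat T_j),\qquad \hat T_j=\|r\|_j^2,\quad \hat D_j=\|Q_jy^*\|^2+\|r\|_j^2-\|c\|_j^2.$$

This is a bounded isotonic regression. Suppose that all $q_{ij}>0$ and $r\ne0$. By the max–min formula (Robertson et al., 1988, Theorem 1.4.4), a minimizer is

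$$\hat t_j=\min\Big\{1,\ \max_{j_1\le j}\ \min_{j_2\ge j}\ \frac{\hat T_{j_1}+\dots+\hat T_{j_2}}{\hat D_{j_1}+\dots+\hat D_{j_2}}\Big\}.\tag{3}$$

The formula extends by continuity to vanishing $\hat D_j$, a ratio with zero denominator being $+\infty$. We always use this minimizer, and we set $\hat t=0$ if $r=0$.

The design enters through

$$h=\max_iP_{ii},\qquad q=\min_{i,\;0\le j\le J}q_{ij},\qquad \kappa=\max_{|S|\le2N}\ \max_{v\in V,\ \|v\|=1}\ \sum_{i\in S}v_i^2.$$

Here $\kappa\in[h,1]$ is the largest joint leverage of $2N$ observations. Define $\eta>0$ by

$$\eta^2=\log(2J)\Big\{\frac{J}{Nq}+\frac{(\kappa^2+h)h}{q}+\kappa\Big\}.\tag{4}$$

We use the following conditions.

**Condition (C.1).** *The variances $\sigma_i^2$ are finite, and the distribution of $\epsilon$ is unchanged when the signs of any of its coordinates are reversed.*

**Condition (C.2).** *$q>0$ and $C\eta<1$, where $C\ge1$ is the absolute constant of Theorem 1.*

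**Condition (C.3).** *$\mu\in V$.*

Condition (C.1) covers independent symmetric errors with different distributions. It allows zero variances and arbitrary dependence among the $|\epsilon_i|$. Condition (C.2) involves only the regressors and $N$. Condition (C.3) says that the largest model is correct, and it is used only for dominance.

**Theorem 1.** *There is an absolute constant $C$ such that, under Conditions (C.1) and (C.2), for every $\mu\in\mathbb R^n$,*

$$EL(\hat w)\le(1+C\eta)R^*.\tag{5}$$

*If Condition (C.3) also holds, then*

$$R_{LS}-EL(\hat w)\ge(1-C\eta)(R_{LS}-R^*),\tag{6}$$

*and the right side is positive whenever $\Omega\ne0$. For (6), the index $j=0$ may be omitted from the definition of $q$, so that $P_0=0$ is allowed.*

Theorem 1 holds even when one observation carries all of the noise. In that case the loss does not concentrate around the risk, so the usual proof of asymptotic optimality is unavailable. Winsorizing makes the *weights* concentrate, given the error magnitudes, even though the loss does not. We have not evaluated $C$.

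We next verify Condition (C.2) for the kind of design used in the simulations of Zhao et al. (2016). We also show that WMA can compete with a much larger family of models than it uses.

Let $R_k^*$ be the smallest risk among all fixed averages of the models containing the first $l$ regressors, for $l\in\{k,k+1,\dots,p-k\}\cup\{p\}$. We form a *grid* of model sizes as follows. Put $\delta=1/\log n$ and $p_0=k$. Set

$$p_j=p_{j-1}+\lceil\delta\min(p_{j-1},\,p-p_{j-1})\rceil$$

as long as this is at most $p-k$. Then raise the last size to $p-k$, and append $p$.

**Corollary 1.** *Let the first regressor be an intercept. Let the other $p-1$ be jointly normal with any nonsingular covariance matrix, and i.i.d. across observations. Take $N=\lceil np^{-1/3}\rceil$.*

*(i) If $J$ is bounded, every $Q_j$ has rank of order $p$, $p/\log n\to\infty$ and $p/n\to0$, then $\eta\to0$ in probability.*

*(ii) Suppose that $p^2=O(n)$ and $p^{1/3}\log^4n\le k\le p/3$, and apply WMA to the grid. There are constants $\rho_n\to0$ such that the following holds with probability tending to one over the design. For all $\mu$ and all errors satisfying (C.1),*

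$$EL(\hat w)\le(1+\rho_n)R_k^*,$$

*and, if $\mu\in V$,*

$$R_{LS}-EL(\hat w)\ge(1-\rho_n)(R_{LS}-R_k^*).$$

## 3. Comparison with other methods and the role of the conditions

We first show that the established methods do not satisfy (6). Let $\iota$ be the first coordinate vector of $\mathbb R^n$.

**Proposition 1.** *Let $J=1$, and consider designs with $h^2/q_{11}\to0$, which holds whenever $\eta\to0$. Let $\mu=2Q_1\iota$ and $\epsilon=\zeta\iota$, where $\zeta=\pm1$ with equal probabilities. Then $R^*=R_{LS}-q_{11}/5$, whereas each of JMA, HRCp (with residuals from the largest model) and MAACM has risk*

$$R_{LS}+\{11/9+o(1)\}\,q_{11}.$$

When $P_0=0$, we have $R_{LS}=q_{11}$. The risk of the three methods relative to least squares then tends to $20/9$. If $\eta\to0$, the relative risk of WMA is at most $4/5+o(1)$. The example lies outside the variance conditions under which the three methods are known to be asymptotically optimal.

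We now turn to the conditions for (6). Say that a measurable weight rule $\tilde w$ *secures a positive share* over a class of distributions if, for some $\gamma>0$,

$$R_{LS}-EL(\tilde w)\ge\gamma(R_{LS}-R^*)$$

throughout the class. The number $\gamma$ may depend on the design.

**Theorem 2.** *Suppose that $q_{iJ}>0$ for all $i$. No weight rule secures a positive share in any of the following cases.*

*(i) $\mu$ ranges over $V$, and the errors range over all independent variables with mean zero and finite variances.*

*(ii) $\mu$ ranges over $\mathbb R^n$, and the errors range over those satisfying (C.1).*

*(iii) $\mu$ ranges over $V$, the errors range over those satisfying (C.1), and $V$ is spanned by the indicators of $p$ disjoint groups.*

Parts (i) and (ii) show that symmetry and correct specification cannot simply be dropped from (6). In part (iii), take groups of equal size, $p$ a power of two, and Hadamard contrasts as regressors. Then $q_{ij}=\operatorname{rank}(Q_j)/n$ for every $i$. Hence large groups of regressors and small, perfectly balanced leverages are not enough, and some further restriction such as that on $\kappa$ is needed.

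## Appendix. Proofs

Below, $C$ denotes absolute constants that may change from line to line, and $C_m$ denotes constants depending only on $m$. Sums over $j$ run from $1$ to $J$. We identify $w$ with $t$.

We use two facts about independent random signs $\zeta_1,\dots,\zeta_n$.

- **(F1)** For Euclidean vectors $v_i$ and $m\ge2$, the $L^m$ norm of $\|\sum_i\zeta_iv_i\|$ is at most $\sqrt m\,(\sum_i\|v_i\|^2)^{1/2}$ (de la Peña and Giné, 1999, Theorem 1.3.1).
- **(F2)** If $f$ is convex and $\lambda$-Lipschitz, then $\Pr\{|f(\zeta)-\operatorname{med}f(\zeta)|\ge x\}\le4\exp\{-x^2/(16\lambda^2)\}$ (Talagrand, 1996, Theorem 6.6).

### A.1. Proof of Theorem 1

**Step 1: conditioning.** Let $E_a$ denote expectation given $a=(|\epsilon_1|,\dots,|\epsilon_n|)$. By (C.1), we may write $\epsilon_i=a_i\zeta_i$ with independent random signs. All $L^m$ norms in this proof are conditional on $a$.

The following quantities are nonrandom given $a$:

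$$A=\|\epsilon\|,\quad b=(I-P)\mu,\quad T_j=\|\epsilon\|_j^2,\quad B_j=\|Q_j\mu\|^2,\quad D_j=B_j+T_j.$$

The conditional risk of fixed weights is

$$R_a(t)=\|b\|^2+T_0+\sum_j\{t_j^2B_j+(1-t_j)^2T_j\}=R_a(0)+F(t),$$

where $F(t)=\sum_j(t_j^2D_j-2t_jT_j)$. Let $t^\circ$ minimize $R_a$. Then

$$ER_a(t^\circ)\le R^*,\qquad ER_a(0)=R_{LS}.\tag{A.1}$$

The vector $xt^\circ$ is feasible for $x\in[0,1]$, so the derivative of $F(xt^\circ)$ at $x=1$ is nonpositive. Therefore

$$\sum_j(t_j^\circ)^2D_j\le\sum_jt_j^\circ T_j\le R_a(0)-R_a(t^\circ).\tag{A.2}$$

**Step 2: the effect of winsorizing.** Let $c^0$ be $\epsilon$ winsorized at the level $\lambda_0=A/\sqrt N$. Define

$$d=r-\epsilon=b-P\epsilon,\qquad e=(r-c)-(\epsilon-c^0).$$

Then $y^*=\mu+c^0-e$ and $c-c^0=d-e$.

Each winsorization alters at most $N$ coordinates, so $e$ is supported on a set $S$ with $|S|\le2N$. The map $(x,\lambda)\mapsto\operatorname{sign}(x)(|x|-\lambda)_+$ is 1-Lipschitz in each argument. Hence

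$$|e_i|\le|d_i|+\big|\|r\|-A\big|/\sqrt N.$$

Moreover, $\big|\|r\|-A\big|\le\|b\|+\|P\epsilon\|^2/A$, with $0/0=0$. The definition of $\kappa$ now gives

$$\|e\|\le\sqrt\kappa\,\|P\epsilon\|+\sqrt2\,\|P\epsilon\|^2/A+3\|b\|,\qquad \|Pe\|\le\sqrt\kappa\,\|e\|.\tag{A.3}$$

In particular, $\|d\|+\|d-e\|\le5(\|P\epsilon\|+\|b\|)$.

Let $\theta_j=Q_j\mu/\sqrt{B_j}$, with $\theta_j=0$ if $B_j=0$. Define

$$Z_j=|\theta_j^{\mathrm T}c^0|+\big|\|Q_jc^0\|-\|c^0\|_j\big|+\|Q_je\|+\|d\|_j+\|d-e\|_j,\qquad Z^2=\sum_jZ_j^2.$$

We claim that, for $m\ge2$,

$$\|Z\|_{L^m}^2\le C_m\big[A^2\{J/N+(\kappa^2+h)h\}+\kappa\|b\|^2\big].\tag{A.4}$$

Since $c_i^0=\min(a_i,\lambda_0)\zeta_i$, (F1) bounds the first term of $Z_j$ by $C_m\lambda_0$ in $L^m$. The function $\|Q_jc^0\|$ is convex and $\lambda_0$-Lipschitz in $\zeta$, and its $L^2$ norm is $\|c^0\|_j$. By (F2), this norm is within $C\lambda_0$ of the median, and the second term of $Z_j$ is also at most $C_m\lambda_0$ in $L^m$. These two terms contribute $C_mA^2J/N$ to (A.4).

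For the remaining terms, use $\sum_j\|Q_je\|^2\le\|Pe\|^2$ and $\sum_j\|v\|_j^2\le h\|v\|^2$. By (F1), the $L^m$ norm of $\|P\epsilon\|$ is at most $\sqrt{mh}\,A$. Together with (A.3) and $h\le\kappa$, this proves (A.4).

Next,

$$\hat D_j-D_j=2\sqrt{B_j}\,\theta_j^{\mathrm T}(c^0-e)+\|Q_j(c^0-e)\|^2-\|c\|_j^2+\hat T_j-T_j.$$

We have $|\theta_j^{\mathrm T}(c^0-e)|\le Z_j$. Both $\|Q_j(c^0-e)\|$ and $\|c\|_j$ lie within $Z_j$ of $\|c^0\|_j$, which is at most $\sqrt{T_j}$. Consequently,

$$\big|\hat T_j^{1/2}-T_j^{1/2}\big|\le Z_j,\qquad |\hat D_j-D_j|\le8Z_j\sqrt{D_j}+3Z_j^2.\tag{A.5}$$

**Step 3: proof of (5).** Let $\Delta=\hat t-t^\circ$. The first-order conditions of the two convex problems give

$$\sum_j(\hat t_j\hat D_j-\hat T_j)\Delta_j\le0\le\sum_j(t_j^\circ D_j-T_j)\Delta_j.$$

Since $\hat t_j\le1$ and $|\Delta_j|\le1$, (A.5) yields

$$\sum_jD_j\Delta_j^2\le\sum_j|\Delta_j|\big(|\hat D_j-D_j|+|\hat T_j-T_j|\big)\le10Z\Big(\sum_jD_j\Delta_j^2\Big)^{1/2}+4Z^2.$$

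Thus $\sum_jD_j\Delta_j^2\le CZ^2$.

Let $\Gamma=1+\max_j\|Q_j\epsilon\|^2/T_j$, again with $0/0=0$. By (F1), $\|\Gamma\|_{L^m}\le1+2mJ^{1/m}$. Taking $m=2+\log J$ shows that $\|\Gamma\|_{L^2}\le C\log(2J)$. By (A.4) and (4),

$$E_a\|\hat\mu(\hat t)-\hat\mu(t^\circ)\|^2=E_a\sum_j\Delta_j^2\|Q_jy\|^2\le CE_a(\Gamma Z^2)\le C\eta^2(qA^2+\|b\|^2).$$

Because $T_0\ge qA^2$, the last expression is at most $C\eta^2R_a(t^\circ)$. The triangle inequality gives $E_aL(\hat t)\le(1+C\eta)^2R_a(t^\circ)$. Now (5) follows from (A.1) and $\eta\le1$.

**Step 4: relative accuracy of the weights.** From here on $b=0$, and $q_{i0}$ is not used. If $A=0$, then $\hat t=0$ and $L(\hat t)=R_a(0)=R_a(t^\circ)=0$. Otherwise we may rescale so that $A=1$, and then $T_j\ge q$.

Define

$$z=(Z+\sqrt h\,\|P\epsilon\|)/\sqrt q,\qquad Y=8z+3z^2.$$

By (A.4) and $\eta\le1$, we have $\|Y\|_{L^m}\le C_m\eta$. Let a subscript $I$ denote summation over an interval of indices. From (A.5) and the triangle inequality,

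$$\big|\hat T_I^{1/2}-T_I^{1/2}\big|\le YT_I^{1/2},\qquad \big|\hat D_I^{1/2}-D_I^{1/2}\big|\le YT_I^{1/2}.\tag{A.6}$$

Put $s_j=(t_j^\circ)^{1/2}$ and $\hat s_j=\hat t_j^{1/2}$. Suppose that $r\ne0$. With $I=[j_1,j_2]$, the max–min formula reads

$$\frac1{s_j}=\min_{j_1\le j}\max_{j_2\ge j}\Big(\frac{D_I}{T_I}\Big)^{1/2}\ge1,\qquad \frac1{\hat s_j}=\max\Big\{1,\ \min_{j_1\le j}\max_{j_2\ge j}\Big(\frac{\hat D_I}{\hat T_I}\Big)^{1/2}\Big\}.\tag{A.7}$$

The min–max operation is monotone and commutes with increasing affine maps. Hence the second part of (A.6) implies:

$$\text{if }\hat T_l\le K^2T_l\text{ for all }l\ge1,\text{ then }\ 1/s_j\le K/\hat s_j+Y.\tag{A.8}$$

Taking $K=1+Y$ gives $\hat s_j\le(1+2Y)s_j$. Conversely, if $Y<1$, then (A.6) and (A.7) give $1/\hat s_j\le(1/s_j+Y)/(1-Y)$, so that $\hat s_j\ge(1-2Y)s_j$. This lower bound is trivial if $Y\ge1$. Therefore

$$|\hat s_j-s_j|\le2Ys_j.\tag{A.9}$$

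This also holds when $r=0$, since then $\hat s_j=0$ and (A.6) forces $Y\ge1$.

**Step 5: reversing the errors.** Let the superscripts $\pm$ refer to the data $\mu\pm\epsilon$. Reversing $\epsilon$ changes the signs of $r,c,c^0,d$ and $e$. It leaves $z$, $Y$ and $\hat T_j$ unchanged. We claim that

$$|\hat s_j^+-\hat s_j^-|\le CY(1+Y)^2s_j^2.\tag{A.10}$$

This bound has one more factor $s_j$ than (A.9), and that factor is what removes the additive remainder.

The claim is trivial if $r=0$, so let $r\neq0$. We have

$$\hat D_j^\pm=\|Q_j\mu\pm Q_j(c^0-e)\|^2+\|r\|_j^2-\|c\|_j^2,\qquad \|c\|_j\le\|r\|_j.$$

Thus $|\hat D_j^+-\hat D_j^-|\le4\sqrt{B_j}\,Z_j$ and $(\hat D_j^+)^{1/2}+(\hat D_j^-)^{1/2}\ge2\sqrt{B_j}$. Since $\hat T_j\ge q\|r\|^2$,

$$\big|(\hat D_j^+)^{1/2}-(\hat D_j^-)^{1/2}\big|\le2z\sqrt q\le2z\,\hat T_j^{1/2}/\|r\|.$$

The outer inequality extends to intervals by the triangle inequality. Then (A.7) gives $|1/\hat s_j^+-1/\hat s_j^-|\le2z/\|r\|$, that is,

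$$|\hat s_j^+-\hat s_j^-|\le2z\,\hat s_j^+\hat s_j^-/\|r\|.\tag{A.11}$$

There are three cases.

- If $\|r\|\ge1/2$, then (A.10) follows from (A.9) and (A.11).
- If $Ys_j>1/2$, then $|\hat s_j^+-\hat s_j^-|\le1\le4Y^2s_j^2$.
- Otherwise $\|P\epsilon\|>1/2$, so $\sqrt{h/q}\le2z$. Hence $\hat T_l\le h\|r\|^2\le4z^2\|r\|^2T_l$ for all $l\ge1$. Since $Y\le1/(2s_j)$, (A.8) gives $\hat s_j^\pm\le4z\|r\|s_j$. The right side of (A.11) is then at most $32z^3s_j^2$.

This proves (A.10).

**Step 6: proof of (6).** Let $\phi(x)=2x-x^2$. Expanding the loss gives

$$L(t)-L(0)=F(t)-\sum_j\phi(t_j)(\|Q_j\epsilon\|^2-T_j)-2\sum_jt_j(1-t_j)\,\epsilon^{\mathrm T}Q_j\mu.$$

Using $E_a\|Q_j\epsilon\|^2=T_j$ and the symmetry of $\epsilon$, we obtain $E_aL(\hat t)-R_a(t^\circ)=\Xi_1-\Xi_2-\Xi_3$, where

$$\begin{aligned}
\Xi_1&=E_a\{F(\hat t)-F(t^\circ)\},\\
\Xi_2&=\sum_jE_a\big[\{\phi(\hat t_j)-\phi(t_j^\circ)\}(\|Q_j\epsilon\|^2-T_j)\big],\\
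\Xi_3&=\sum_jE_a\big[\{\hat t_j^+(1-\hat t_j^+)-\hat t_j^-(1-\hat t_j^-)\}\,\epsilon^{\mathrm T}Q_j\mu\big].
\end{aligned}$$

Let $W=Y(1+Y)^3$, so that $\|W\|_{L^2}\le C\eta$. By (A.9) and (A.10),

$$|\hat t_j-t_j^\circ|\le CWs_j^2,\qquad |\hat t_j^2-(t_j^\circ)^2|\le CWs_j^4,\qquad |\hat t_j^+-\hat t_j^-|\le CWs_j^3.$$

By (F1), $\|Q_j\epsilon\|^2-T_j$ has $L^2$ norm at most $CT_j$. Since $(Q_j\mu)_i^2\le q_{ij}B_j$, we also have $E_a(\epsilon^{\mathrm T}Q_j\mu)^2\le B_jT_j$. The Cauchy–Schwarz inequality now gives

$$|\Xi_1|+|\Xi_2|+|\Xi_3|\le C\eta\sum_j\big(s_j^4D_j+s_j^2T_j+s_j^3\sqrt{B_jT_j}\big)\le C\eta\sum_j(s_j^4D_j+s_j^2T_j).$$

By (A.2), it follows that

$$E_aL(\hat t)\le(1-C\eta)R_a(t^\circ)+C\eta R_a(0).$$

Since $C\eta<1$, taking expectations and using (A.1) proves (6).

Finally, if $\Omega\ne0$, then $\operatorname{tr}(Q_J\Omega)>0$. Taking $t_J$ small and positive and the other $t_j$ zero shows that $R^*<R_{LS}$. ∎

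### A.2. Proof of Corollary 1

In this proof, constants may depend on the bounds assumed in the corollary. The nested spaces are unchanged by shifts and triangular transformations of the regressors. We may therefore assume that the nonconstant regressors form a standard normal matrix $G$. Let $\bar G$ be $G$ with its columns centered.

Orthonormalizing $\bar G$ gives a uniformly distributed frame orthogonal to the constant vector. A group of $l$ such columns contributes $(1-1/n)\operatorname{Beta}\{l/2,(n-1-l)/2\}$ to each leverage. In both parts of the corollary, all group sizes are of larger order than $\log n$. Chi-squared tail bounds and a union bound show that, with probability tending to one,

$$\operatorname{rank}(Q_j)/(3n)\le q_{ij}\le3\operatorname{rank}(Q_j)/n\quad\text{for all }i,j.\tag{A.12}$$

For $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard normal matrix lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$, except with probability at most $2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to $\bar G$, viewed in dimension $n-1$, and to the at most $(en/2N)^{2N}$ submatrices of $G$ with $2N$ rows. Centering changes the norms of these submatrices by $O(\sqrt p)$, and the intercept contributes $O(N/n)$ to $\kappa$. Hence, with probability tending to one,

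$$\kappa\le C\{p+N\log(en/N)\}/n\le C(p/n+p^{-1/3}\log p).\tag{A.13}$$

In part (i), (A.12) gives $\eta^2\le C(p^{-2/3}+\kappa)$, which tends to zero.

In part (ii), we have $J=O(\log^2n)$, $q\ge\delta k/(3n)$ and $p^{1/3}\ge\log^2n$. By (A.12) and (A.13), each of the three terms in the braces of (4) is $O(1/\log n)$. Thus $\eta^2=O(\log\log n/\log n)$.

It remains to compare the oracle risk $R^*$ of the grid with $R_k^*$. Let $P_{(l)}$ be the projection on the first $l$ regressors, and let $w$ attain $R_k^*$. Move the weight of each size $l$ to the smallest grid size $l'\ge l$. This does not increase the squared bias.

By construction, $p_j-p_{j-1}\le C\delta\min(p_{j-1},p-p_j)$ for $1\le j<J$. So (A.12) gives

$$\operatorname{tr}\{(P_{(l')}-P_{(l)})\Omega\}\le C\delta\min\big[\operatorname{tr}(P_{(l)}\Omega),\ \operatorname{tr}\{(P-P_{(l)})\Omega\}\big].$$

The variance term of the risk is $v(w)=\sum_{l,m}w_lw_m\operatorname{tr}(P_{(\min(l,m))}\Omega)$. Rounding commutes with the minimum, so it raises this term by at most

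$$C\delta\min\{v(w),\ \operatorname{tr}(P\Omega)-v(w)\}.$$

Clearly $v(w)\le R_k^*$. The argument for (A.2), applied to the unconditional risk of the larger family, gives $\operatorname{tr}(P\Omega)-v(w)\le2(R_{LS}-R_k^*)$. Hence

$$0\le R^*-R_k^*\le C\delta\min\{R_k^*,\ R_{LS}-R_k^*\}.$$

Combining this with Theorem 1 proves (ii). ∎

### A.3. Proof of Proposition 1

Here $T_1=q_{11}$ and $B_1=4q_{11}$, so the oracle's gain is $T_1^2/(B_1+T_1)=q_{11}/5$. Note that $h\to0$, because $q_{11}\le h$.

Write $t=t_1$ and $h_i=P_{ii}$. The residual vector of the average is $\hat\epsilon(t)=r+tQ_1y=\zeta\iota+v$, where $\|v\|^2\le16h$ and $|v_1|\le4h$. Therefore, whenever $\max_i|\alpha_i|=O(h)$,

$$\sum_i\alpha_i\hat\epsilon_i(t)\hat\epsilon_i(t')=\alpha_1+O(h^2),\tag{A.14}$$

uniformly in $t,t'\in[0,1]$.

HRCp adds $2\{1+O(h)\}\sum_i(h_i-tq_{i1})\hat\epsilon_i(0)^2$ to $\|\hat\epsilon(t)\|^2$. MAACM adds $2\sum_i(h_i-tq_{i1})\hat\epsilon_i(t)^2$. The JMA criterion is

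$$\sum_i\Big\{\hat\epsilon_i(t)+\frac{(1-t)h_i}{1-h_i}\,\hat\epsilon_i(0)+\frac{t(h_i-q_{i1})}{1-h_i+q_{i1}}\,\hat\epsilon_i(1)\Big\}^2.$$

By (A.14), all three criteria equal

$$\|r\|^2+2h_1+q_{11}\{t^2(2+\zeta)^2-2t\}+O(h^2).$$

Their minimizers therefore tend to $(2+\zeta)^{-2}$.

Finally, $L(t)-L(0)=q_{11}[\{\zeta-t(2+\zeta)\}^2-1]$. The squared term tends to $4/9$ if $\zeta=1$ and to $4$ if $\zeta=-1$. The average of these values is $20/9$. ∎

### A.4. Proof of Theorem 2

**Part (i).** Suppose that a rule secures a share $\gamma>0$, and let $g=t_J\in[0,1]$ be its largest cumulative weight. Constants in this proof may depend on $n$.

Since every $q_{iJ}$ is positive, the range of $Q_J$ contains a unit vector $\theta$ with no zero coordinate. For $\mu=m\theta$, the inequalities $t_j\le g$ and $\|Q_Jy\|^2\ge m^2/2-\|\epsilon\|^2$ give

$$L(t)-L(0)\ge g^2m^2/2-2gm\,\theta^{\mathrm T}\epsilon-3g\|\epsilon\|^2.\tag{A.15}$$

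Let $m=\ell U$ and $\epsilon=\sqrt v\,x$, where $\ell\ge1$ and $0<v\le1$. Here $U$ has density $\rho(u)\propto(u-1)^4(2-u)^4$ on $[1,2]$, and $x\sim N(0,I_n)$ is independent of $U$. Expectations and norms below refer to $(U,x)$. The variable $\psi=1+U\rho'(U)/\rho(U)$ has a finite fourth moment.

Let $\mathcal F$ be the set of smooth functions $f$ such that $|f|\le1$, $f'$ has compact support, and $Ef(x_1)=Ef'(x_1)=0$. For $f\in\mathcal F$, reweight the law of $x$ by $H=1+f(x_i)$. The errors remain independent, and they have mean zero because $E\{x_if(x_i)\}=Ef'(x_i)=0$.

The bounded function $g$ depends on $(U,x)$ only through $\ell U\theta+\sqrt v\,x$. Integrating by parts along the direction $(-\sqrt v/\ell,\theta)$, in which $g$ is constant, gives

$$E(Hgm\,\theta^{\mathrm T}\epsilon)=\ell\sqrt v\,\theta_iE\{gUf'(x_i)\}-vE(Hg\psi).$$

Put $\Lambda=3\|x\|^2-2\psi$. Averaging (A.15) under the reweighted law yields

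$$\tfrac12E(Hg^2m^2)-2\ell\sqrt v\,\theta_iE\{gUf'(x_i)\}-vE(Hg\Lambda)\le-\gamma E(R_{LS}-R^*)\le0.\tag{A.16}$$

First take $f=0$. The Cauchy–Schwarz inequality gives

$$\|g\|_{L^2}\le Cv/\ell^2.\tag{A.17}$$

If also $v=1$, then $R_{LS}-R^*\ge1/(m^2+1)\ge1/(5\ell^2)$. By (A.16) and Hölder's inequality,

$$\gamma/(5\ell^2)\le E(g\Lambda)\le\|g\|_{L^1}^{1/2}\,\|g\|_{L^2}^{1/2}\,\|\Lambda\|_{L^4}.$$

Define $K_\ell(v)=\ell^2E(gU)$. The last two displays show that $K_\ell(1)$ is bounded away from zero as $\ell\to\infty$.

Now apply (A.16) to $f$ and to $-f$, dropping its nonnegative first term. With (A.17), this shows that $\ell^2E\{gUf'(x_i)\}\to0$ for each fixed $v$, $i$ and $f\in\mathcal F$.

The multiples of such derivatives $f'$ are dense among the centered square-integrable functions of a standard normal variable. Also, $\ell^2gU$ is bounded in $L^2$ by (A.17). Hence $\ell^2E\{gU(x_i^2-1)\}\to0$ for every $i$. Differentiating the normal density in $v$, we obtain

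$$K_\ell'(v)=\frac{\ell^2}{2v}E\{gU(\|x\|^2-n)\}\to0.$$

By (A.17), $|K_\ell'|\le C$ and $K_\ell(0+)=0$. Dominated convergence gives $K_\ell(1)\to0$, a contradiction.

**Part (ii).** Take $\epsilon=0$ and let $\mu$ range over $\mathbb R^n$. A rule whose risk is at most $R_{LS}$ must return $Py$ for every $y$. Its gain is then zero, whereas $R_{LS}-R^*>0$ for $\Omega\ne0$.

**Part (iii).** Let the errors be independent standard normal in the first group and zero elsewhere. Let $\mu$ equal $m$ in the first group and zero elsewhere. Then $R^*<R_{LS}=1$ for every $m$.

If a rule secured a positive share, its fitted value for the first group would estimate $m$ with smaller risk than the group mean, for every $m$. This contradicts the admissibility of the sample mean of a univariate normal distribution (Blyth, 1951). ∎
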